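\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\nq}[1]{\|#1\|_q^q}

\begin{document}

\title{Attaining and exceeding the Gaussian $\ell_q$-optimization thresholds with sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stojnic proved lower bounds on the sectional, strong and weak thresholds of $\ell_q$-minimization for dense Gaussian matrices, assuming that the nonconvex program can be solved. We show that for every $0<q\le1$, every undersampling ratio $\alpha$, and every sparsity below the \emph{true} Gaussian threshold, the same recovery guarantees hold for matrices with a bounded number of nonzero entries in each row and column. For the sectional and weak thresholds the matrices are deterministic, only the placement of the signal is random, and the global $\ell_q$ minimizer is computed in linear time. For the strong threshold the matrices are random with entries $0,\pm1$.

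We also show that the Gaussian thresholds can be exceeded. For each $q<1$ the Gaussian weak threshold stays bounded away from $1$ as $\alpha\to1$. Our matrices reach $1-(1-\alpha)^{1/(1+q)+o(1)}$, and no ensemble of matrices has a better exponent.
\end{abstract}

\noindent{\bf Index Terms: under-determined linear systems; $\ell_q$-minimization; sparse matrices; explicit constructions.}

\section{Introduction}

We consider the recovery of a $k$-sparse vector $x\in\R^n$, that is, one with at most $k$ nonzero entries, from
\begin{equation}
y=Ax,
\end{equation}
where $A$ is an $m\times n$ matrix. We work in the linear regime $m=\lfloor\alpha n\rfloor$, $k=\lfloor\beta n\rfloor$, with $\alpha,\beta\in(0,1)$ fixed. An event has \emph{overwhelming probability} if it fails with probability at most $e^{-cn}$ for some $c>0$ and all large $n$.

The standard decoder minimizes the $\ell_1$ norm over all solutions \cite{CRT}. For Gaussian $A$ and a fixed $x$, the largest $\beta$ at which it succeeds is known exactly \cite{Don,Sto09,StoUp}. Much is also known about which other matrices perform as well. Dense matrices with independent entries are treated in \cite{BLM,OT}. A recent criterion \cite{Proj} covers a class of deterministic matrices, for $\ell_1$ decoding of signals with random support and signs.

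Sparse matrices are of special interest because they can be stored and applied in linear time. Adjacency matrices of expanders allow $\ell_1$ recovery at some positive $\beta$, and in experiments they follow the Gaussian curve \cite{BGIKS}. The proved values of $\beta$ are far below the Gaussian ones. This paper closes that gap for $\ell_1$ and for its nonconvex relatives, which we describe next.

\section{$\ell_q$-minimization}

For $0<q\le1$ put $\nq{z}=\sum_i|z_i|^q$ and consider
\begin{equation}\label{eq:lq}
\min\ \nq{z}\quad\text{subject to}\quad Az=Ax.
\end{equation}
We say that $x$ is \emph{recovered} if it is the unique solution. A sequence of random matrices has three thresholds. Each is the supremum of the $\beta$ for which the stated event has overwhelming probability, uniformly in the given set or vector.
\begin{itemize}
\item \emph{Strong:} all $k$-sparse vectors are recovered.
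\item \emph{Sectional:} all vectors supported on a given set of size at most $k$ are recovered.
\item \emph{Weak:} a given $k$-sparse vector is recovered.
\end{itemize}
For matrices with i.i.d.\ standard normal entries we denote them by $\beta^{(q)}_{str}(\alpha)$, $\beta^{(q)}_{sec}(\alpha)$ and $\beta^{(q)}_{weak}(\alpha)$.

Lower bounds on these numbers appear in \cite{CS,WXT,StoLq}. The limit $\alpha\to1$ is studied in \cite{WXT}, and replica predictions for a penalized version of \eqref{eq:lq} are in \cite{Zheng}. Our starting point is the work of Stojnic \cite[Theorems 2, 4 and 6]{StoLift}, who lifted the bounds of \cite{StoLq} by an exponential Gaussian comparison. Those theorems are proved for dense Gaussian matrices, and they leave open how \eqref{eq:lq} is to be solved.

Call a sequence of matrices \emph{sparse} if its entries are integers, and if their moduli and the number of nonzero entries in each row and column are bounded independently of $n$. Call it \emph{explicit} if a deterministic algorithm writes it down in time polynomial in $n$. The algorithm may use a finite table that depends on $(q,\alpha,\beta)$ but not on $n$. We prove the following.
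\begin{enumerate}
\item Every $\beta$ below $\beta^{(q)}_{sec}(\alpha)$, or below $\beta^{(q)}_{weak}(\alpha)$, is attained in the corresponding sense by explicit sparse matrices with randomly ordered columns. The solution of \eqref{eq:lq} is then found in $O(n)$ operations (Theorems \ref{thm:sec} and \ref{thm:weak}).
\item Every $\beta<\beta^{(q)}_{str}(\alpha)$ is attained by random sparse matrices (Theorem \ref{thm:str}).
\item For $q<1$ and $\alpha$ near $1$, explicit sparse matrices strictly exceed $\beta^{(q)}_{weak}(\alpha)$. Their weak threshold approaches $1$ with the best exponent possible for any ensemble (Theorem \ref{thm:opt}).
\end{enumerate}
The first two statements use only the definition of the Gaussian thresholds. They therefore cover the region below the curves of \cite{StoLift} and below any later improvement of those curves. To our knowledge the strong and sectional statements are new even for $q=1$. All the results concern the program \eqref{eq:lq}. If the decoder may be designed as well, other limits apply; see for example \cite{DJM}.

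Several ideas come from earlier work. Our explicit construction is a real version of Forney's concatenation \cite{For}, with inner matrices that vary as in Justesen's codes \cite{Jus}. The strong theorem is an analogue of Gallager's theorem that low-density codes approach the distance of random codes \cite{Gal}. Its proof uses Lindeberg's replacement method \cite{Cha}, which Korada and Montanari \cite{KM} applied to compare sparse and dense matrices. Columns of unequal norm were used by Xu and Cho \cite{XC} to help reweighted $\ell_1$ decoding, and Section \ref{sec:special} uses unequal scales in a related way.

Sections \ref{sec:sec}, \ref{sec:str} and \ref{sec:weak} treat the sectional, strong and weak thresholds. Section \ref{sec:conc} discusses what remains open.

\section{Attaining the $\ell_q$-minimization sectional threshold}\label{sec:sec}

We first collect two ingredients, and then combine them into a matrix.

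\subsection{Sectional threshold preliminaries}

We will often use
\[
\nq{a+b}\le\nq a+\nq b,\qquad \|a\|_2^q\le\nq a\le N^{1-q/2}\|a\|_2^q\qquad(a,b\in\R^N).
\]
Define the \emph{margins}
\begin{align*}
\Gamma(A,x)&=\inf_{0\ne w\in\ker A}\frac{\nq{x+w}-\nq x}{\nq w},\\
\Gamma(A,S)&=\inf_{\operatorname{supp}x\subset S}\Gamma(A,x)=\inf_{0\ne w\in\ker A}\frac{\nq{w_{S^c}}-\nq{w_S}}{\nq w},
\end{align*}
and $\Gamma(A,k)=\min_{|S|\le k}\Gamma(A,S)$. The second formula for $\Gamma(A,S)$ holds because the worst $x$ for a given $w$ is $-w_S$.

If $\Gamma(A,x)>0$ then $x$ is recovered, and if $\Gamma(A,x)<0$ it is not. A positive margin also gives stability. Let $x'$ be any vector and let $\hat x=x'+w$ solve \eqref{eq:lq} for $x'$. Then
\[
0\ge\nq{x'+w}-\nq{x'}\ge\Gamma(A,x)\nq w-2\nq{x'-x},
\]
so
\begin{equation}\label{eq:stab}
\nq{\hat x-x'}\le\frac{2}{\Gamma(A,x)}\nq{x'-x}.
\end{equation}

The first ingredient is a small set of rows that prevents null vectors from concentrating on few coordinates. It is assembled from known results. An \emph{operation} means a real arithmetic operation, a comparison, or an evaluation of $|t|^q$.

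\begin{lemma}\label{lem:outer}
There is an absolute constant $C$ with the following property. For $0<\rho\le1/2$ there are $\delta=\delta(\rho)\ge\rho^C$ and, for large $n$, explicit sparse $0/1$ matrices $F$ with $n$ columns and at most $\rho n$ rows, such that:
\begin{enumerate}
\item[(a)] $\nq{w_J}\le\rho\nq w$ whenever $Fw=0$ and $|J|\le\delta n$;
\item[(b)] every $\delta n$-sparse $e$ can be computed from $Fe$ in $O(n)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite{CRVW} (see also \cite[Section 10]{HLW}), there are explicit bipartite graphs with $n$ left vertices of degree $d\le\rho^{-C}$ and at most $\rho n/2$ right vertices, in which every set of $s\le2\delta n$ left vertices has at least $(1-\rho/4)ds$ neighbours. Here $\delta\ge\rho^C$. Split each right vertex into pieces whose degree is at most the average right degree, rounded up. This at most doubles the number of right vertices and preserves expansion. Let $F$ be the adjacency matrix.

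It is shown in \cite{BGIKS} that expansion $(1-\epsilon)d$ for sets of size up to $2s$ implies $\|w_J\|_1\le\frac{2\epsilon}{1-2\epsilon}\|w\|_1$ for $w\in\ker F$ and $|J|\le s$. This gives (a) for $q=1$. For $q<1$ we argue as in \cite{GN}. We may assume that $|w_i|\ge\tau$ on $J$ and $|w_i|\le\tau$ off $J$, with $\tau>0$. Then
\[
\nq{w_J}\le\tau^{q-1}\|w_J\|_1,\qquad \nq{w_{J^c}}\ge\tau^{q-1}\|w_{J^c}\|_1,
\]
and (a) follows.

For (b) use the decoder of \cite{SS,JXHC}. While some coordinate sees the same nonzero residual in more than $d/2$ of its rows, correct it by that value. Each step lowers the number of nonzero residuals, which is initially at most $ds$, where $s=|\operatorname{supp}e|$.

A set of $j$ coordinates, $1\le j\le2\delta n$, has more than $dj/2$ rows that meet it exactly once. The support of the current error changes by at most one element per step, so its size never reaches $2s$. For the same reason a step is available as long as the error is nonzero. The decoder thus ends with zero error after at most $ds$ steps. Each step costs $O(1)$ if a list of eligible coordinates is maintained.
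\end{proof}

The second ingredient says that below its threshold a Gaussian matrix has rows to spare, and has a margin that does not depend on the dimension. We treat the strong case at the same time.

\begin{lemma}\label{lem:margin}
Let $\beta<\beta^{(q)}_{sec}(\alpha)$. There are $\alpha'\in(0,\alpha)$, $\beta'>\beta$ and $c\in(0,1]$ such that, for large $N$, a standard Gaussian $\lceil\alpha'N\rceil\times N$ matrix $G$ satisfies
\[
\P(\Gamma(G,S)<c)\le e^{-cN}\qquad\text{whenever }|S|\le\beta'N.
\]
If $\beta<\beta^{(q)}_{str}(\alpha)$, the same holds with $\Gamma(G,\lfloor\beta'N\rfloor)$ in place of $\Gamma(G,S)$.
\end{lemma}

\begin{proof}
Fix $\beta_1$ strictly between $\beta$ and the threshold, and fix $0<\epsilon<\min(\beta_1-\beta,\alpha/2)$. Put
\[
j=\lfloor\epsilon N\rfloor,\quad n=N+j,\quad r=\lfloor\alpha n\rfloor-j,\quad
\beta'=\beta_1-\epsilon,\quad\alpha'=\alpha-\epsilon(1-\alpha)/2.
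\]
For large $N$ we have $\alpha N/2\le r\le\alpha'N$ and $\beta'N+j\le\beta_1n$. Adding rows cannot lower a margin, so it suffices to treat $G$ with $r$ rows.

Let $A=[A_1\ A_J]$ be standard Gaussian of size $(r+j)\times n$, where $J$ is the set of the last $j$ columns. An orthogonal transformation of the rows, depending only on $A_J$, brings $A$ to the form
\[
\begin{pmatrix}G&0\\H&R\end{pmatrix},\qquad R=(A_J^TA_J)^{1/2}.
\]
Here $G$, $H$ and $R$ are independent, and $G$ and $H$ are standard Gaussian. Each $w\in\ker G$ with $\|w\|_2=1$ extends to $(w,u)\in\ker A$, where $u=-R^{-1}Hw$.

Condition on $G$ and fix such a $w$. The law of $u$ is rotation invariant. For a fixed unit vector $e$, the variable $1/(e^TR^{-2}e)$ has the law of the squared distance from one column of $A_J$ to the span of the others, which is chi-square with $r+1$ degrees of freedom. Hence
\begin{equation}\label{eq:u}
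u\overset{d}{=}g/\chi,
\end{equation}
where $g\in\R^j$ is standard Gaussian and $\chi^2$ is an independent chi-square variable with $r+1$ degrees of freedom. Note also that
\begin{equation}\label{eq:size}
jr^{-q/2}\ge(\epsilon/2)N^{1-q/2}\ge(\epsilon/2)\nq w.
\end{equation}

Let $c=(\epsilon/4)\E|g_1|^q$. Suppose that $\Gamma(G,S)<c$, and let $w$ witness this. By \eqref{eq:u}, \eqref{eq:size} and the law of large numbers, $\nq u\ge c\nq w$ with conditional probability at least $1/2$. In that event $\Gamma(A,S\cup J)<0$. Therefore
\[
\P(\Gamma(G,S)<c)\le2\,\P(\Gamma(A,S\cup J)<0),
\]
which is exponentially small because $|S\cup J|\le\beta_1n$. Decreasing $c$ gives the claim. In the strong case $S$ may depend on $G$, and the argument is unchanged.
\end{proof}

\subsection{Lower-bounding $\Gamma(A,S)$}

We now place matrices of a fixed size along the diagonal and append $F$. A small fraction of the diagonal blocks will fail, and $F$ will absorb these failures. The lemma is stated for any inner ensemble and in two versions, since we need it again in Section \ref{sec:weak}.

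\begin{lemma}\label{lem:concat}
Let $0<c\le1$, $0<\rho\le c/8$, $\delta=\delta(\rho)$ and $0<\beta<\beta'$. Let $G$ be a random $r\times N$ matrix, $r<N$, that has rank $r$ almost surely. Assume that $\P(\mathrm{Bin}(N,\beta)>\beta'N)<\delta/8$ and that
\begin{equation}\label{eq:inner}
\P(\Gamma(G,S)<c)\le\delta/8\qquad\text{whenever }|S|\le\beta'N.
\end{equation}
Then there are explicit sparse matrices $A_n$ with at most $(r/N+\rho)n$ rows, and a decoder using $O(n)$ operations, with the following property. Let $S\subset[n]$ have size at most $\beta n$ and let $\pi$ be a uniform permutation of $[n]$. With overwhelming probability, uniformly in $S$, we have $\Gamma(A_n,\pi S)\ge c/4$ and the decoder returns $x$ from $A_nx$ for every $x$ supported on $\pi S$.

The same statement holds with individual sparse vectors in place of sets, both in \eqref{eq:inner} and in the conclusion.
\end{lemma}

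\begin{proof}
We write the proof for sets. The proof for vectors is identical.

\emph{A finite list of inner matrices.} Suppose that every $w'\in\ker G'$ has a $w\in\ker G$ with $\nq{w-w'}\le(c/4)\nq{w'}$. For any $x$ with $\Gamma(G,x)\ge c$, subadditivity then gives
\[
\Gamma(G',x)\ge c(1-c/4)-c/4\ge c/2.
\]
The projection onto the kernel is continuous on matrices of rank $r$. Take a compact set of such matrices with probability at least $1-\delta/32$. Divide it into finitely many cells, so small that each has a rational $G'$ related in the above way to all its members. Approximate the conditional probabilities of the cells by rationals, within total variation $\delta/32$.

After repeating matrices and clearing denominators, we obtain a finite list of integer matrices. For each $S$ with $|S|\le\beta'N$, all but a fraction $\delta/4$ of the list have margin at least $c/2$ on $S$.

\emph{The matrix.} Divide $[n]$ into $\lfloor n/N\rfloor$ blocks of length $N$ and a remainder. Run through the list cyclically to assign a matrix $G_b$ to block $b$. Let $A_n$ consist of the rows of the $G_b$, each acting on its own block, and the rows of $F$.

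Call block $b$ \emph{good} if $G_b$ has margin at least $c/2$ on the part of $\pi S$ in that block. Let $J$ be the set of coordinates outside the good blocks. The part of $\pi S$ in a block has the same law for all blocks. Its size is hypergeometric, and for large $n$ it exceeds $\beta'N$ with probability at most $\delta/8$. Averaging over each cycle of the list gives
\[
\E|J|\le3\delta n/8+O(1).
\]
A transposition changes $|J|$ by at most $2N$. Azuma's inequality, applied as $\pi$ is revealed one value at a time, shows that $|J|\le\delta n$ with overwhelming probability.

\emph{The margin.} Assume $|J|\le\delta n$. Let $x$ be supported on $\pi S$ and let $w\in\ker A_n$. The restriction of $w$ to block $b$ lies in $\ker G_b$. By Lemma \ref{lem:outer}(a),
\[
\nq{x+w}-\nq x\ge\frac c2\nq{w_{J^c}}-\nq{w_J}\ge\Big(\frac c2(1-\rho)-\rho\Big)\nq w\ge\frac c4\nq w.
\]

\emph{The decoder.} In each block, enumerate the solutions of $G_bz=G_bx_b$ that are supported on linearly independent columns, and keep one of least $\ell_q$ norm. This costs $O(1)$ per block.

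In a good block $x_b$ is the unique minimizer, and it is among the enumerated solutions. Indeed, suppose that $0\ne w\in\ker G_b$ were supported inside $\operatorname{supp}x_b$. For small $w$, concavity would give $\nq{x_b+w}+\nq{x_b-w}\le2\nq{x_b}$, contradicting the positive margin.

Let $x'$ be the assembled vector, with zeros on the remainder. Then $x-x'$ is supported on $J$, and $F(x-x')$ is known. Lemma \ref{lem:outer}(b) yields $x-x'$ and hence $x$.
\end{proof}

Together these lemmas give the sectional result.

\begin{theorem}[Sectional threshold: explicit sparse matrices, linear time]\label{thm:sec}
Let $0<q\le1$, $0<\alpha<1$ and $0<\beta<\beta^{(q)}_{sec}(\alpha)$. There are explicit sparse matrices $A_n$ with at most $\alpha n$ rows and a constant $c>0$ such that the following holds for all large $n$ and all $k\le\beta n$. For all but a fraction $e^{-cn}$ of the sets $S$ of size $k$:
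\begin{enumerate}
\item[(i)] $\Gamma(A_n,S)\ge c$, so every $x$ supported on $S$ is the unique solution of \eqref{eq:lq} and is stable in the sense of \eqref{eq:stab};
\item[(ii)] an algorithm that is not told $S$ computes this solution from $A_nx$ in $O(n)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\alpha',\beta',c$ from Lemma \ref{lem:margin} and put $\rho=\min(c/8,(\alpha-\alpha')/2)$. The number $\delta(\rho)$ does not depend on $N$. For a large fixed $N$, a Gaussian matrix with $r=\lceil\alpha'N\rceil$ rows therefore meets the hypotheses of Lemma \ref{lem:concat}, and $r/N+\rho\le\alpha$. Apply that lemma and decrease $c$.
\end{proof}

\begin{corollary}
Let $\beta$ lie strictly below the lifted sectional bound of \cite[Theorem 2]{StoLift}. The conclusion of that theorem holds with the Gaussian matrix replaced by an explicit sparse matrix with randomly permuted columns. With overwhelming probability, \eqref{eq:lq} is also solved in linear time for all signals on the given support.
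\end{corollary}

\begin{proof}
The cited theorem says that the lifted bound is at most $\beta^{(q)}_{sec}(\alpha)$. Permuting the columns is equivalent to permuting the support.
\end{proof}

\section{Attaining the $\ell_q$-minimization strong threshold}\label{sec:str}

In the strong setting a support may fill entire blocks, so the previous construction does not apply. We use a random sparse matrix and compare it with a Gaussian one.

\subsection{Strong threshold preliminaries}

The analysis in \cite{StoLift} bounds $\|Aw\|_2$ from below over the Euclidean unit vectors that would cause failure. This quantity is unsuitable here: the kernel of a random sparse biregular matrix contains unit vectors within $o(1)$ of $o(n)$-sparse ones \cite{GMM}. We instead normalize in $\ell_q$, measure residuals by the bounded loss
\[
\phi(t)=\frac{t^2}{1+t^2},
\]
and leave the largest coordinates out of the comparison.

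Fix $0<\beta<\beta^{(q)}_{str}(\alpha)$ and take $\alpha',\beta',c$ from Lemma \ref{lem:margin}. The least singular value of a standard Gaussian $r\times N$ matrix, $r<N$, is at least $\sqrt N-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$. After decreasing $c$, we may thus assume that a Gaussian $\lceil\alpha'N\rceil\times N$ matrix $G$ satisfies
\begin{equation}\label{eq:G}
\Gamma(G,\lfloor\beta'N\rfloor)\ge c\qquad\text{and}\qquad s_{\min}(G)\ge c\sqrt N
\end{equation}
with probability at least $1-e^{-cN}$.

Let $\mathsf H$ be the binary entropy in nats. Put $\Delta=(\alpha-\alpha')/4$ and $\rho=\min(c/8,\Delta)$. Choose positive $\eta$, $h$ and $\delta_1$, in this order, so that
\begin{gather*}
2\eta\le\Delta,\qquad\mathsf H(2\eta)\le c/4,\qquad(2\sqrt\eta/c)^q\le c/10,\\
h^q\le c/8,\qquad h\le\eta/24,\\
\delta_1\le\min(\delta(\rho),\Delta),\qquad\beta\le\beta'(1-\delta_1),\qquad\mathsf H(\delta_1)\le\eta^2/16.
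\end{gather*}
Set
\[
r=\lfloor(\alpha'+3\Delta)n\rfloor,\qquad j=\lfloor\delta_1n\rfloor,\qquad N=n-j\ge n/2,\qquad L=\delta_1^{-1/q}.
\]

For a constant $D\ge1$, let $B$ be an $r\times n$ matrix with independent entries. Each entry equals $D^{-1/2}$ or $-D^{-1/2}$ with probability $D/(2n)$ each, and is zero otherwise. Its mean is $0$ and its variance is $1/n$.

Write $\Psi(v)=\min_{|S|\le k}(\nq{v_{S^c}}-\nq{v_S})$, and note that $|\Psi(v)-\Psi(v')|\le\nq{v-v'}$. For a set $J$ of size $j$, let $V_J$ consist of all $v\in(h\mathbb Z)^n$ with
\[
\nq v\le n,\qquad\|v_{J^c}\|_\infty\le L,\qquad\nq{v_{J^c}}\ge3n/4,\qquad\Psi(v_{J^c})\le cn/2.
\]
The first condition gives
\[
|V_J|\le\Big(e\sum_{z\in h\mathbb Z}e^{-|z|^q}\Big)^n=:e^{C_hn}.
\]
The quantity to be bounded is
\[
\xi_J(B)=\min_{v\in V_J}\sum_{a=1}^r\phi((Bv)_a),
\]
with $\xi_J=\infty$ if $V_J$ is empty.

\subsection{Lower-bounding $\xi_J$}

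\begin{lemma}\label{lem:xi}
If $D$ is a sufficiently large constant, then with overwhelming probability $\xi_J(B)\ge\eta n/2$ for all $J$ of size $j$.
\end{lemma}

\begin{proof}
Fix $J$ with $V_J$ nonempty. Form $\tilde B$ from $B$ by replacing the entries in the columns outside $J$ with independent $N(0,1/n)$ variables.

\emph{The Gaussian side.} Condition on the columns in $J$. Let $R\subset[r]$ satisfy $|R|\ge r-2\eta n$. Then $|R|-j\ge\lceil\alpha'N\rceil$ for large $n$. So there is a matrix $Q_R$ with $\lceil\alpha'N\rceil$ orthonormal rows and $Q_RB_{R,J}=0$. The matrix
\[
G_R=\sqrt n\,Q_R\tilde B_{R,J^c}
\]
is standard Gaussian. There are at most $e^{n\mathsf H(2\eta)}$ sets $R$. Hence, with probability at least $1-e^{-cn/4}$, every $G_R$ satisfies \eqref{eq:G}.

On this event, suppose that some $v\in V_J$ has total loss at most $\eta n$. Let $R=\{a:|(\tilde Bv)_a|\le1\}$. Then $|R|\ge r-2\eta n$ and $\|(\tilde Bv)_R\|_2^2\le2\eta n$. Consequently $\|G_Rv_{J^c}\|_2\le n\sqrt{2\eta}$. The projection $w'$ of $v_{J^c}$ onto $\ker G_R$ therefore satisfies
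\[
\|v_{J^c}-w'\|_2\le2\sqrt{\eta n}/c,\qquad\text{and so}\qquad\nq{v_{J^c}-w'}\le cn/10.
\]
It follows that $\Psi(w')\le0.6\,cn$ and $\nq{w'}\ge0.65\,n$. Since $k\le\beta'N$, this contradicts \eqref{eq:G}. Thus
\begin{equation}\label{eq:gaussxi}
\E\,\xi_J(\tilde B)\ge(1-o(1))\eta n.
\end{equation}

\emph{Replacement.} Let $H_v(B)=\sum_a\phi((Bv)_a)$, and for $\lambda\ge1$ put
\[
\Xi(B)=-\frac1\lambda\log\sum_{v\in V_J}e^{-\lambda H_v(B)}.
\]
Then $\xi_J-C_hn/\lambda\le\Xi\le\xi_J$.

Differentiate in one entry $B_{ai}$ with $i\notin J$. The first three derivatives of $\phi$ are bounded, so $|H_v^{(s)}|\le CL^s$ for $1\le s\le3$. With $\langle\cdot\rangle$ denoting the average with weights proportional to $e^{-\lambda H_v}$,
\[
\Xi'''=\langle H'''\rangle-3\lambda\big(\langle H'H''\rangle-\langle H'\rangle\langle H''\rangle\big)+\lambda^2\big\langle(H'-\langle H'\rangle)^3\big\rangle.
\]
Hence $|\Xi'''|\le C\lambda^2L^3$.

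Replace the entries one at a time and apply Taylor's formula. The first two moments of the two kinds of entries agree. Their third absolute moments are $1/(n\sqrt D)$ and at most $2n^{-3/2}$. Therefore
\[
|\E\,\Xi(B)-\E\,\Xi(\tilde B)|\le C\lambda^2L^3\big(n/\sqrt D+2\sqrt n\big).
\]
Choose $\lambda$ large and then $D$ large. By \eqref{eq:gaussxi}, $\E\,\xi_J(B)\ge3\eta n/4$ for large $n$.

\emph{Concentration.} The rows of $B$ are independent, and changing one row changes $\xi_J$ by at most $1$. The bounded differences inequality gives $\P(\xi_J(B)<\eta n/2)\le e^{-\eta^2n/8}$. There are at most $e^{\eta^2n/16}$ sets $J$, so a union bound completes the proof.
\end{proof}

Two more properties of $B$ hold with overwhelming probability. For sign vectors $s$ and $e$,
\[
\E\,e^{s^TBe}=\Big(1+\frac Dn\big(\cosh D^{-1/2}-1\big)\Big)^{rn}\le e^n.
\]
A union bound over at most $4^n$ pairs gives
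\begin{equation}\label{eq:cut}
\|Bz\|_1\le3n\|z\|_\infty\qquad\text{for all }z.
\end{equation}

Next, call a row or column \emph{heavy} if it has more than $D_1$ nonzero entries. If $X$ is its number of nonzero entries, then
\[
\E\,e^{X\mathbf 1(X>D_1)}\le1+e^{-D_1}\E\,e^{2X}\le1+e^{-D_1+7D}\le e^{\eta/16}
\]
for a large constant $D_1$. Apply Chernoff's bound to the rows and to the columns separately. With overwhelming probability, the heavy rows and columns contain at most $\eta n/4$ nonzero entries in total.

Delete from $\sqrt D\,B$ every row that is heavy or has a nonzero entry in a heavy column. On the above event at most $\eta n/4$ rows are deleted. Append the matrix $F$ of Lemma \ref{lem:outer} and call the result $A$.

\begin{theorem}[Strong threshold: sparse matrices]\label{thm:str}
Let $0<q\le1$, $0<\alpha<1$ and $0<\beta<\beta^{(q)}_{str}(\alpha)$. The random matrix $A$ has entries in $\{0,\pm1\}$, at most $\alpha n$ rows, and a bounded number of nonzero entries in each row and column. With overwhelming probability $\Gamma(A,\lfloor\beta n\rfloor)\ge c/4$. In that event every $\beta n$-sparse vector is the unique solution of \eqref{eq:lq} and is stable in the sense of \eqref{eq:stab}.
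\end{theorem}

\begin{proof}
The number of rows is at most $r+\rho n\le\alpha n$, and sparsity holds by construction. Assume the conclusion of Lemma \ref{lem:xi} and the two events above. Suppose that some $w\in\ker A$ has $\nq w=n$ and $\Psi(w)<cn/4$.

Let $J$ index the $j$ entries of $w$ of largest modulus. The other entries satisfy $|w_i|^q\le n/(j+1)\le L^q$. Lemma \ref{lem:outer}(a) gives $\nq{w_J}\le\rho n$.

Round $w$ towards zero to obtain $v\in(h\mathbb Z)^n$. Regarding $v_{J^c}$ as a vector that vanishes on $J$, we have
\[
\nq{w-v_{J^c}}\le(\rho+h^q)n\le cn/4.
\]
Hence $v\in V_J$.

On the rows that were kept, $(Bv)_a=(B(v-w))_a$. Since $\phi(t)\le\min(1,|t|)$, inequality \eqref{eq:cut} gives
\[
\xi_J(B)\le\eta n/4+3hn<\eta n/2.
\]
This contradicts Lemma \ref{lem:xi}.
\end{proof}

\section{Attaining and exceeding the $\ell_q$-minimization weak threshold}\label{sec:weak}

The weak margin depends on the amplitudes of $x$, which may occupy many scales. We first reduce these to polynomially many. We then reach the Gaussian threshold, and finally pass it.

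\subsection{Weak threshold preliminaries}

In this subsection $q<1$. Put
\[
f(t,v)=|t+v|^q-|t|^q,\qquad\bar f(t,v)=\tfrac12\big(f(t,v)+f(t,-v)\big).
\]
For $\lambda\ne0$ we have $\nq{x+\lambda w}-\nq x=|\lambda|^q\sum_if(x_i/\lambda,w_i)$. Subadditivity and the inequality $\big||1+s|^q-1\big|\le|s|$ give
\begin{equation}\label{eq:f}
|f(t,v)|\le\min\big(|v|^q,\ |v||t|^{q-1}\big),\qquad|f(t,v)-f(t',v)|\le2|t-t'|^q.
\end{equation}
The coefficients of $s^2,s^4,\dots$ in the binomial series of $(1+s)^q$ are negative. So for $t>0$,
\begin{equation}\label{eq:concave}
\bar f(t,v)\le-\tfrac12q(1-q)t^{q-2}v^2\qquad(|v|\le t).
\end{equation}
Let $g_1$ be standard normal. By \eqref{eq:f}, the event $|g_1|>t$ contributes at most $Ce^{-t^2/4}$ to $\E f(t,g_1)$. In view of \eqref{eq:concave}, we can fix a large $t_0=t_0(q)$ with
\begin{equation}\label{eq:kappa}
\kappa:=-\E f(t_0,g_1)>0.
\end{equation}

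\begin{lemma}\label{lem:scales}
For $N\ge2$ and $x\in\R^N$ there is a set $\Lambda\subset(0,\infty)$ of size at most $N^{C(q)}$ with the following property. For every $\lambda>0$ there is $\lambda'\in\Lambda$ such that
\[
\Big|\sum_if(x_i/\lambda,v_i)-\sum_if(x_i/\lambda',v_i)\Big|\le1/N\qquad\text{whenever }\|v\|_\infty\le N.
\]
\end{lemma}

\begin{proof}
Let $b=N^{C_1}$ for an integer $C_1$. Cut $(0,\infty)$ at the values of $\lambda$ for which some $|x_i|/\lambda$ belongs to $\{1/b,2/b,\dots,b\}$. Choose one point from each of the at most $Nb^2+1$ intervals.

On each interval, a given $x_i/\lambda$ either varies by at most $1/b$ or has modulus at least $b$ throughout. By \eqref{eq:f}, each summand varies by at most $\max(2b^{-q},2Nb^{q-1})$. This is at most $N^{-2}$ for a suitable $C_1=C_1(q)$.
\end{proof}

\subsection{Lower-bounding $\Gamma(A,x)$}

\begin{lemma}\label{lem:weakmargin}
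Let $0<q\le1$ and $\beta<\beta^{(q)}_{weak}(\alpha)$. Then the conclusion of Lemma \ref{lem:margin} holds for $\Gamma(G,x)$, uniformly over $\beta'N$-sparse vectors $x$.
\end{lemma}

\begin{proof}
Keep the notation from the proof of Lemma \ref{lem:margin}. Each fixed $\beta_1n$-sparse vector fails to be recovered by $A$ with probability at most $e^{-c_0N}$, for some $c_0>0$.

Let $q<1$ and $c\le\epsilon\kappa/8$. If $\Gamma(G,x)<c$, Lemma \ref{lem:scales} gives a Euclidean unit vector $w\in\ker G$ and a $\lambda\in\Lambda$ with
\[
\sum_if(x_i/\lambda,w_i)<c\nq w+1/N<2c\nq w
\]
for large $N$. By \eqref{eq:u} and the law of large numbers, the extension $u$ of $w$ satisfies
\[
\sum_{i\in J}f(t_0/\sqrt r,u_i)=-jr^{-q/2}(\kappa+o(1))
\]
in probability. By \eqref{eq:size}, this is at most $-2c\nq w$ with conditional probability at least $1/2$.

In that event the null vector $(w,u)$ shows that $A$ does not recover $(x/\lambda,\ t_0r^{-1/2}\mathbf 1_J)$. This is one of $|\Lambda|$ deterministic $\beta_1n$-sparse vectors. Hence
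\[
\P(\Gamma(G,x)<c)\le2N^{C(q)}e^{-c_0N}.
\]

Now let $q=1$. If $\Gamma(G,x)<c$, convexity gives a Euclidean unit vector $w\in\ker G$ along which the $\ell_1$ norm at $x$ has one-sided derivative less than $c\sqrt N$. Then $A$ fails to recover $(x,\mathbf 1_J)$ whenever $\sum_iu_i\le-c\sqrt N$.

By \eqref{eq:u}, this has conditional probability at least
\[
\P(\chi\le\sqrt N)\,\P(g_1\le-cN/\sqrt j)\ge e^{-2c^2N/\epsilon}
\]
for large $N$. Choose $c$ with $2c^2/\epsilon\le c_0/2$. Then $\P(\Gamma(G,x)<c)\le e^{-c_0N/2}$. In both cases decreasing $c$ gives the stated form.
\end{proof}

\begin{theorem}[Weak threshold: explicit sparse matrices, linear time]\label{thm:weak}
Let $0<q\le1$, $0<\alpha<1$ and $0<\beta<\beta^{(q)}_{weak}(\alpha)$. There are explicit sparse matrices $A_n$ with at most $\alpha n$ rows and a constant $c>0$ such that the following holds for large $n$. For every $\beta n$-sparse $x$, all but a fraction $e^{-cn}$ of the permutations $\pi$ satisfy $\Gamma(A_n,\pi x)\ge c$. For these $\pi$, the vector $\pi x$ is recovered by \eqref{eq:lq} and is computed from its measurements in $O(n)$ operations.
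\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{thm:sec} with Lemma \ref{lem:weakmargin} and the vector version of Lemma \ref{lem:concat}.
\end{proof}

\subsection{Special case: $\alpha\to1$}\label{sec:special}

Fix $q<1$. The kernel of a Gaussian matrix is rotation invariant, so we may draw a standard Gaussian vector $g$ from it. If $x$ has $\lfloor\beta n\rfloor$ entries equal to $t_0$ and the rest zero, then
\[
\frac1n\big(\nq{x+g}-\nq x\big)\longrightarrow(1-\beta)\E|g_1|^q-\beta\kappa
\]
in probability. Consequently
\begin{equation}\label{eq:sat}
\beta^{(q)}_{weak}(\alpha)\le\bar\beta(q):=\frac{\E|g_1|^q}{\E|g_1|^q+\kappa}<1\qquad\text{for every }\alpha<1.
\end{equation}
Wang, Xu and Tang \cite{WXT} found a similar saturation, at $2/3$, under the stronger requirement that all amplitudes with given signs be recovered.

The cause of \eqref{eq:sat} is that a light-tailed perturbation of a large $t$ lowers $|t|^q$ on average. We show that a sufficiently heavy-tailed perturbation raises it for every $t$, and that the critical tail index is $1+q$.

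Both the construction and the converse use the following integral, where $T>0$ and $v\ge0$:
\[
K(T,v)=\int_0^T\bar f(t,v)\,dt=\frac{(T+v)^{1+q}+\operatorname{sgn}(T-v)|T-v|^{1+q}-2T^{1+q}}{2(1+q)}.
\]
It satisfies $K(T,v)=T^{1+q}K(1,v/T)$. The function $K(1,\cdot)$ is positive on $(0,1]$ by convexity, and it is increasing on $[1,\infty)$. It is asymptotic to $qv^2/2$ at $0$ and to $v^q$ at infinity. So there are $a,C_0>0$ with
\begin{equation}\label{eq:K}
K(1,v)\le C_0v^2\ \ (v\le1),\qquad K(\tau,v)\ge a\tau v^q\ \ (v\ge\tau),\qquad\lim_{T\to\infty}K(T,1)=0.
\end{equation}

\subsubsection{Heavy-tailed null vectors}

\begin{lemma}\label{lem:pareto}
Let $1<p<1+q$, and let $V$ be symmetric with $\P(|V|>s)=s^{-p}$ for $s\ge1$. There is $c_1>0$ such that
\[
\E f(t,V)\ge c_1(1+|t|)^{q-p}\qquad\text{for all real }t.
\]
\end{lemma}

\begin{proof}
By symmetry we may take $t\ge0$. For $t>0$,
\begin{equation}\label{eq:mean}
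\E f(t,V)=p\,t^{q-p}\int_{1/t}^\infty\bar f(1,u)\,u^{-1-p}\,du.
\end{equation}
The function $\bar f(1,u)$ is negative on $(0,1]$ and increases to infinity on $[1,\infty)$. It therefore changes sign exactly once, at some $u_0>1$.

The substitution $u=1/s$ and \eqref{eq:K} give
\[
\int_0^\infty\bar f(1,u)\,u^{-2-q}\,du=\int_0^\infty\bar f(s,1)\,ds=0.
\]
Multiplying the first integrand by $(u/u_0)^{1+q-p}$ shrinks its negative part and enlarges its positive part. Hence $\int_0^\infty\bar f(1,u)u^{-1-p}\,du$ is positive. It is finite because $q<p<2$.

By the single sign change, the integral in \eqref{eq:mean} is positive for every $t$, and it has a positive limit as $t\to\infty$. Finally, $\E f(t,V)$ is continuous in $t$ and positive at $t=0$.
\end{proof}

Fix $0<\theta<1/(1+q)$ and choose $p\in(1,1+q)$ with $\theta<1-q/p$. Put $T=N^{1/p}$. Let $v_1,\dots,v_N$ be independent copies of $\operatorname{sgn}(V)\min(|V|,T)$. Let $G$ be the $(N-1)\times N$ matrix with rows $v_{i+1}e_i-v_ie_{i+1}$. Its kernel is the line spanned by $v$.

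\begin{lemma}\label{lem:heavy}
There is $\sigma>0$ such that, for large $N$ and every $x\in\R^N$ with at least $N^{1-\theta}/2$ zero entries,
\[
\P\big(\Gamma(G,x)<N^{-2}\big)\le\exp(-N^\sigma).
\]
\end{lemma}

\begin{proof}
Truncation changes the mean by at most $\E\,|V|^q\mathbf 1(|V|>T)\le CT^{q-p}$. Thus
\[
\E f(t,v_i)\ge c_1(1+|t|)^{q-p}-CT^{q-p}.
\]
We also have $|f(t,v_i)|\le T^q$ and
\begin{equation}\label{eq:var}
\E f(t,v_i)^2\le CT^q\big((1+|t|)^{q-p}+T^{q-p}\big).
\end{equation}
For $|t|\le1$, inequality \eqref{eq:var} follows from $f^2\le T^q|v_i|^q$. For $|t|>1$ put $s=\min(|t|,T)$ and use \eqref{eq:f}. The event $|v_i|\le s$ contributes at most $C|t|^{2q-2}s^{2-p}\le CT^qs^{q-p}$. Its complement contributes at most $T^q\,\E\,|V|^q\mathbf 1(|V|>s)\le CT^qs^{q-p}$.

Fix $\lambda\ne0$ and let $\mu=\sum_i(1+|x_i/\lambda|)^{q-p}$. The zero entries of $x$ give $\mu\ge N^{1-\theta}/2$. On the other hand, $NT^{q-p}=T^q=N^{q/p}=o(\mu)$.

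For large $N$, the sum $\sum_if(x_i/\lambda,v_i)$ therefore has mean at least $c_1\mu/2$ and variance at most $CT^q\mu$. Its terms are independent and bounded by $T^q$. By Bernstein's inequality the sum is at least $2$, except with probability at most
\[
\exp(-c'\mu/T^q)\le\exp\big(-c'N^{1-\theta-q/p}/2\big).
\]

Take a union bound over the scales that Lemma \ref{lem:scales} supplies for $x$ and for $-x$. With the stated probability, the sum is at least $1$ for every $\lambda\ne0$. Since $\nq v\le NT^q\le N^2$, the margin is at least $N^{-2}$.
\end{proof}

\subsubsection{A limit for all matrices}

\begin{lemma}\label{lem:converse}
There is $c_2=c_2(q)>0$ with the following property. Let $0<\alpha<1$ and $\gamma=c_2(1-\alpha)^{1/(1+q)}$. Let $x$ have independent entries, equal to $0$ with probability $\gamma$ and to a uniform sign otherwise. Then, uniformly over all matrices $A$ with at most $\alpha n$ rows, with overwhelming probability $x$ is not a solution of \eqref{eq:lq}.
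\end{lemma}

\begin{proof}
Let $v$ be a vertex of the polytope $\ker A\cap[-1,1]^n$. At least $\dim\ker A\ge(1-\alpha)n$ of its entries equal $\pm1$. For $t>0$,
\begin{equation}\label{eq:avg}
\E\big(\nq{tx+v}-\nq{tx}\big)=\sum_i\big[(1-\gamma)\bar f(t,|v_i|)+\gamma|v_i|^q\big].
\end{equation}
We find a $t$ that makes this negative by averaging over $t$.

By \eqref{eq:concave} there is $M=M(q)$ with $M\bar f(1,s)\le-(C_0+1)s^2$ for $0\le s\le1$. Put $\tau=2(M+1)\gamma/a$. Take $c_2$ small enough that $\gamma\le1/2$ and $\tau\le1$. Let $\nu$ be Lebesgue measure on $[\tau,1]$ plus an atom of mass $M$ at $1$. For $0\le s\le1$, \eqref{eq:K} gives
\[
\int\bar f(t,s)\,d\nu(t)=K(1,s)-K(\tau,s)+M\bar f(1,s)\le-s^2-K(\tau,s).
\]
The $\nu$-integral of the $i$th term of \eqref{eq:avg} is thus at most
\[
-\tfrac12v_i^2-\tfrac12K(\tau,|v_i|)+(M+1)\gamma|v_i|^q.
\]
If $|v_i|\ge\tau$, the last two terms have a nonpositive sum, by \eqref{eq:K} and the choice of $\tau$. If $|v_i|<\tau$, their sum is at most $(M+1)\gamma\tau^q=C\gamma^{1+q}$, where $C$ depends only on $q$.

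Summing over $i$, the $\nu$-integral of \eqref{eq:avg} is at most
\[
-\tfrac12(1-\alpha)n+C\gamma^{1+q}n\le-\tfrac14(1-\alpha)n
\]
when $c_2$ is small. So for some $t\in[\tau,1]$, depending only on $A$, the expectation \eqref{eq:avg} is at most $-(1-\alpha)n/(4(M+1))$.

The summands $f(tx_i,v_i)$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, $\nq{x+v/t}<\nq x$ with overwhelming probability.
\end{proof}

Let $\beta^{(q)}_{opt}(\alpha)$ be the supremum of the weak thresholds of all ensembles with at most $\alpha n$ rows. The last two lemmas determine the exponent with which it approaches $1$.

\begin{theorem}[Weak threshold: beyond the Gaussian, with the optimal exponent]\label{thm:opt}
Let $0<q<1$.
\begin{enumerate}
\item[(i)] For every $0<\theta_0<1/(1+q)$ and all $\alpha$ sufficiently close to $1$, the conclusions of Theorem \ref{thm:weak} hold with $\beta=1-(1-\alpha)^{\theta_0}$.
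\item[(ii)] For every $\alpha\in(0,1)$, we have $\beta^{(q)}_{opt}(\alpha)\le1-c_2(1-\alpha)^{1/(1+q)}$.
\end{enumerate}
Consequently
\[
\beta^{(q)}_{opt}(\alpha)=1-(1-\alpha)^{\frac1{1+q}+o(1)}\qquad(\alpha\to1),
\]
whereas the Gaussian threshold never exceeds $\bar\beta(q)<1$.
\end{theorem}

\begin{proof}
For (i), fix $\theta\in(\theta_0,1/(1+q))$ and let $N=\lfloor1/(2(1-\alpha))\rfloor$. Apply the vector version of Lemma \ref{lem:concat} to the matrix $G$ of Lemma \ref{lem:heavy}, with
\[
c=N^{-2},\qquad\rho=N^{-2}/8,\qquad\beta=1-N^{-\theta},\qquad\beta'=1-N^{-\theta}/2.
\]
By Lemma \ref{lem:outer}, $\delta(\rho)$ is at least a fixed negative power of $N$. The inner failure probability is at most $\exp(-N^\sigma)$. By Chernoff's bound, $\P(\mathrm{Bin}(N,\beta)>\beta'N)\le\exp(-N^{1-\theta}/8)$. So the hypotheses hold for large $N$.

The number of rows is at most $(1-1/N+\rho)n\le(1-1/(2N))n\le\alpha n$. Finally, $N^{-\theta}\le(1-\alpha)^{\theta_0}$ for $\alpha$ near $1$.

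For (ii), let $\beta>1-\gamma$. The vector $x$ of Lemma \ref{lem:converse} is $\beta n$-sparse with overwhelming probability. Given any ensemble, draw $x$ independently of $A$. By Fubini's theorem, some deterministic $\beta n$-sparse vectors then fail to be recovered with probability tending to one.

The last assertion combines (i), (ii) and \eqref{eq:sat}.
\end{proof}

\section{Conclusion}\label{sec:conc}

The recovery guarantees of \cite{StoLift} hold up to the true Gaussian thresholds for matrices with $O(n)$ nonzero entries. In the sectional and weak cases the matrices can be explicit, and the global minimizer of the nonconvex program is found in linear time.

The numerical results of \cite{StoLift} suggested that all three thresholds improve as $q$ decreases. For the Gaussian weak threshold this fails near $\alpha=1$, by \eqref{eq:sat} and because the $\ell_1$ threshold is $1-\Theta(\sqrt{1-\alpha})$ \cite{Don,Sto09,StoUp}. Theorem \ref{thm:opt} shows that the expected ordering holds in this limit for the best matrices, since the exponent $1/(1+q)$ exceeds $1/2$ and grows as $q$ decreases.

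Our results have limits. They change the measurement matrix, and they give no new formula for the Gaussian thresholds or algorithm for Gaussian matrices. The bounds on the row and column weights depend on $(q,\alpha,\beta)$ and may be very large. For the strong threshold we have neither an explicit construction nor an efficient decoder. We exceed a Gaussian threshold only in the weak sense and for $\alpha$ near $1$, and we do not know whether this is possible at every $\alpha$.

\end{document}
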